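# Preserving the Fréchet mean when imputing longitudinal data on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsely observed trajectories on a Riemannian manifold can be imputed by taking conditional expectations in the tangent spaces along the Fréchet mean curve. Because a Fréchet mean is a global minimizer, the imputed trajectories need not have the same mean as those they replace. Working at the population level, we characterize the complete manifolds on which such conditioning always preserves the mean. Their injectivity domains are convex, and a concavity inequality from optimal transport holds for any two points that are Fréchet means of one fully supported distribution. All symmetric spaces qualify, however dispersed the data. A compact manifold fails if its Ricci curvature is negative definite at a single point. A compact locally symmetric space qualifies exactly when its curvature is nonnegative, and a compact manifold of nonpositive curvature exactly when it is flat. On every manifold that fails, imputation moves the mean in a longitudinal model with smooth trajectories, small isotropic errors, and unique nondegenerate means. For illustration, we show that Stiefel manifolds preserve the mean under the canonical metric but, apart from spheres and rotation groups, not under the embedded metric.

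**KEYWORDS**

conditional expectation, cross-curvature, cut locus, functional data analysis, symmetric spaces, variance inequality

## 1 | INTRODUCTION

For Euclidean longitudinal data, unobserved trajectories are routinely replaced by their conditional expectations given a few noisy measurements (Yao *et al.*, 2005). This leaves the mean function unchanged. For manifold-valued trajectories, principal component analysis is carried out in the tangent spaces along the Fréchet mean curve (Dai and Müller, 2018; Lin and Yao, 2019). Dai *et al.* (2021) combined the two ideas in their RPACE method, which models errors and predicts trajectories in these tangent spaces. Their error model also underlies later work (Shao *et al.*, 2022; Chang and Hu, 2026).

Our question arises from two features of RPACE. Its model assumes separately that the latent trajectories and the noisy observations have Fréchet mean $\mu$, although only the latter are seen. In addition, its imputed values are treated as data and passed to a Fréchet analysis of variance (Dubey and Müller, 2019). Removing the errors and imputing a trajectory both amount to taking a conditional expectation in a tangent space. *On which manifolds does this operation preserve the Fréchet mean?*

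Iterated expectations show that the new tangent vector is centered, which is only a first-order condition. It suffices on Hadamard manifolds (Sturm, 2003) and for data in a small ball (Afsari, 2011). Shao *et al.* (2022, Lemma 2.1) relate the latent and observed means for data in a geodesically convex set. For dispersed data, the closest result we know is that of Ahidar-Coutrix *et al.* (2020), which covers shrinkage by a constant factor under nonnegative curvature. The known failure of the tower rule for conditional Fréchet means (McCormack and Hoff, 2022) concerns a different operation.

The answer involves cross-curvature, which originates in the regularity theory of optimal transport (Ma *et al.*, 2005; Kim and McCann, 2012). Lebedeva *et al.* (2019) proved that it is nonnegative on quotients of compact Lie groups with bi-invariant metrics, and our compact positive examples rest on their result. Cross-curvature alone does not settle the question, since hyperbolic space violates that condition and preserves the mean. What matters is whether the condition holds at points that can compete for the role of the mean.

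We make four contributions. First, we give a necessary and sufficient condition for preservation of the mean on an arbitrary complete manifold. Second, we show that under this condition a cut point of $p$, however distant, constrains the curvature at $p$ itself, which leads to explicit classifications. Third, on a class containing all symmetric spaces, we show that uniqueness of the mean and quadratic growth of the Fréchet function pass from the observations to the latent and imputed trajectories. Fourth, on every manifold that violates the condition, we construct a regular longitudinal model in which imputation moves the mean. Proofs are in the Supporting Information.

## 2 | METHODOLOGY

### 2.1 | Preliminaries for manifolds

Throughout, $\mathcal M$ is a smooth, connected, complete Riemannian manifold without boundary, with dimension $d$ and distance $d_{\mathcal M}$. A vector $v\in T_p\mathcal M$ is *minimizing* if $d_{\mathcal M}(p,\mathrm{Exp}_pv)=|v|$. The minimizing vectors form the closure of their interior $\mathcal D_p$, the injectivity domain. The cut locus of $p$ is $\mathrm{Exp}_p(\partial\mathcal D_p)$. Each $\mathcal D_p$ is star-shaped, their union is open in the tangent bundle, being a cut point is a symmetric relation, and $d^2_{\mathcal M}$ is smooth away from pairs of cut points (Sakai, 1996).

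For $v\in\mathcal D_p$, let $H_p(v)$ be the Hessian at $p$ of $d^2_{\mathcal M}(\cdot,\mathrm{Exp}_pv)/2$. For $q\in\mathcal M$ and a unit vector $\xi\in T_p\mathcal M$, put
$$g_{p,q}(v)=d^2_{\mathcal M}(q,\mathrm{Exp}_pv)-|v|^2,\qquad h_\xi(v)=\langle H_p(v)\xi,\xi\rangle .$$
With $R$ the curvature tensor,
$$h_\xi(v)=1-\tfrac13\langle R(\xi,v)v,\xi\rangle+O(|v|^3).\tag{1}$$
The manifold has *nonnegative cross-curvature* if all $h_\xi$ are locally concave. If all $\mathcal D_p$ are convex, this is equivalent to concavity of every $g_{p,q}$ on $\mathcal D_p$ (Lebedeva *et al.*, 2019, Theorem 1.2).

For a square integrable random vector $V$ in $T_p\mathcal M$, define the Fréchet function and its growth constant by
$$F_V(q)=E\,d^2_{\mathcal M}(q,\mathrm{Exp}_pV),\qquad \Lambda(V)=\inf_{q\ne p}\frac{F_V(q)-F_V(p)}{d^2_{\mathcal M}(p,q)}.$$
Any global minimizer of $F_V$ is a Fréchet mean of $\mathrm{Exp}_pV$. Thus $p$ is a Fréchet mean if and only if $\Lambda(V)\ge0$, and it is the only one if $\Lambda(V)>0$. We use the following result of Lytchak and Huckemann (2025), which extends Le and Barden (2014).

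(G0) A distribution on $\mathcal M$ with finite second moment gives probability zero to the cut locus of each of its Fréchet means.

### 2.2 | Statistical model

Let $\mu$ be a curve on a compact interval $\mathcal T$, and let $L$ be a random vector field along $\mu$. Following Dai *et al.* (2021), a subject's trajectory and a measurement at time $t$ are
$$X(t)=\mathrm{Exp}_{\mu(t)}L(t),\qquad Y(t)=\mathrm{Exp}_{\mu(t)}U(t),\qquad U(t)=L(t)+\epsilon(t).\tag{2}$$
The subject is seen at times $T=(T_1,\dots,T_m)$ that are independent of $L$. The resulting vectors $U_j=L(T_j)+\epsilon_j$ are collected in $\mathbf U$. For each $t$, we require

(Y0) $E\{\epsilon(t)\mid L(t)\}=0$, and $\mu(t)$ is a Fréchet mean of $Y(t)$.

(Y1) $U(t)$ takes values in a compact subset of $\mathcal D_{\mu(t)}$.

No assumption is made about the Fréchet mean of $X(t)$. The compact set in (Y1) may come arbitrarily close to the boundary of $\mathcal D_{\mu(t)}$.

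### 2.3 | Imputation through conditional expectation

Let $L^*(t)=E\{L(t)\mid T,\mathbf U\}$, and let $\tilde L(t)$ be the best linear predictor of $L(t)$ from $\mathbf U$, given $T$. The imputed trajectories are
$$X^*(t)=\mathrm{Exp}_{\mu(t)}L^*(t),\qquad \tilde X(t)=\mathrm{Exp}_{\mu(t)}\tilde L(t).$$
RPACE estimates $\tilde X$, which equals $X^*$ for elliptically contoured data. Since also $L(t)=E\{U(t)\mid L(t)\}$, denoising and imputation are covered by one definition.

**Definition.** The manifold $\mathcal M$ is *mean preserving* if
$$p\text{ is a Fréchet mean of }\mathrm{Exp}_pV\ \Longrightarrow\ p\text{ is a Fréchet mean of }\mathrm{Exp}_pE(V\mid\mathcal G)\tag{3}$$
for all $p$, all random vectors $V$ with values in a compact subset of $\mathcal D_p$, and all $\sigma$-fields $\mathcal G$.

## 3 | THEORETICAL PROPERTIES

Call two distinct points *tied* if both are Fréchet means of one distribution with full support and finite second moment. Consider the conditions

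(M1) Every $\mathcal D_p$ is convex.

(M2) $g_{p,q}$ is concave on $\mathcal D_p$ whenever $p$ and $q$ are tied.

**Theorem 1.** *The manifold $\mathcal M$ is mean preserving if and only if (M1) and (M2) hold. In that case, (3) holds for every square integrable $V$ with values in $\mathcal D_p$.*

Under (M1), a conditional expectation of a vector in a compact subset of $\mathcal D_p$ again lies in such a subset. On a mean preserving manifold, (Y0) and (Y1) therefore imply that $\mu(t)$ is a Fréchet mean of both $X(t)$ and $X^*(t)$.

Hadamard manifolds have no tied pairs. On a compact homogeneous manifold, the uniform distribution ties all pairs. Nonuniqueness of means is in fact a dense phenomenon on every compact manifold (Huckemann and Lytchak, 2026). The next result turns the nonuniqueness caused by a cut point into a curvature restriction.

**Theorem 2.** *Let $\mathcal M$ be mean preserving and $v\in\partial\mathcal D_p$. Then $h_\xi$ is concave on $\mathcal D_p$ for some unit vector $\xi\in T_p\mathcal M$, and every plane containing $\xi$ has nonnegative sectional curvature. If the differential of $\mathrm{Exp}_p$ at $v$ is nonsingular, $\xi$ can be chosen with $\langle\xi,v\rangle\neq0$.*

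**Corollary 1.**

*(a) A compact or non-simply connected manifold whose Ricci curvature is negative definite at some point is not mean preserving.*

*(b) A compact manifold of nonpositive sectional curvature is mean preserving if and only if it is flat. The same holds for any compact surface of nonpositive Euler characteristic.*

*(c) A compact locally symmetric space is mean preserving if and only if its sectional curvature is nonnegative.*

*(d) A compact homogeneous manifold is mean preserving if and only if it satisfies (M1) and has nonnegative cross-curvature.*

Quantitative conclusions are available under the following condition.

(M3) $\mathcal M=\mathcal M_+\times\mathcal M_-$, where $\mathcal M_+$ is the base of a Riemannian submersion from a connected Lie group with a bi-invariant metric, and $\mathcal M_-$ is a Hadamard manifold. Either factor may be a point.

This covers all Riemannian symmetric spaces (Wolf, 2011, Section 8.3), compact normal homogeneous spaces, and complete flat manifolds. For the linear predictor, we also use

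(Y2) Given $T$, the vector $(L(t),\mathbf U)$ is centered and elliptically contoured, and the $\epsilon_j$ have covariance $\sigma^2I$ with $\sigma>0$ and are uncorrelated with each other and with $L$. Moreover, $\bar\lambda=\sup_s\|\mathrm{cov}\{L(s)\}\|_{\rm op}<\infty$.

**Theorem 3.** *Under (M3), $\mathcal M$ is mean preserving. If also (Y0) and (Y1) hold, uniqueness of the Fréchet mean passes from $Y(t)$ to $X(t)$ and from $X(t)$ to $X^*(t)$, and*
$$\Lambda\{L^*(t)\}\wedge1\ \ge\ \Lambda\{L(t)\}\wedge1\ \ge\ \Lambda\{U(t)\}\wedge1 .$$
*If (Y2) holds in addition, then*
$$\Lambda\{\tilde L(t)\}\ \ge\ 1-\left(\frac{m\bar\lambda}{m\bar\lambda+\sigma^2}\right)^{1/2}>0.\tag{4}$$

By (4), the imputed values have a unique mean with quadratic growth even when the observations do not. The bound involves neither dimension nor curvature. On these spaces, it extends the variance inequality of Ahidar-Coutrix *et al.* (2020) from scalar shrinkage to the direction-dependent shrinkage of a linear predictor.

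To state a converse, call model (2) *regular* if:

- $\mathcal T=[0,1]$ and the visit times are independent and uniform;
- $\mu\equiv p$ and the trajectories are infinitely differentiable;
- the errors are independent of each other and of $(L,T)$, and uniform on a centered ball;
- $L(t)$ and $U(t)$ stay in one compact subset of $\mathcal D_p$, with growth constants bounded below by a positive number.

**Theorem 4.** *Let $m\ge1$.*

*(a) If $\mathcal M$ is not mean preserving, there is a regular model in which, for all $t$ in an interval, $\mu(t)$ is a Fréchet mean of neither $X^*(t)$ nor $\tilde X(t)$.*

*(b) If some point of $\mathcal M$ has a cut point, there is a regular model in which this failure occurs for $\tilde X(t)$.*

Part (b) shows that some distributional condition is needed for (4), even on a sphere. Our last result concerns adding, rather than removing, centered variation.

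**Corollary 2.** *The following are equivalent. (i) Every distribution on $\mathcal M$ with finite second moment has a unique Fréchet mean. (ii) For every $p$ and every centered square integrable $V$ in $T_p\mathcal M$, the point $p$ is the unique Fréchet mean of $\mathrm{Exp}_pV$.*

## 4 | APPLICATIONS

### 4.1 | Connectivity matrices and compositions

Dai *et al.* (2021) analyze positive definite matrices with the affine-invariant metric and square-root compositions on a sphere. Both spaces satisfy (M3). So do rotation groups, Grassmannians, and planar shape spaces with their usual metrics, as well as products of all these. On such spaces, (Y0), (Y1), and uniqueness of the observed mean imply that the latent mean is unique and equal to $\mu$, and that $X$ stays away from its cut locus. These assumptions on the unobserved process can therefore be dropped.

For compositions, suppose that $p=\mu(t)$ has positive coordinates, and let $q_l$ be its reflection in the $l$th coordinate hyperplane. For $v\in\mathcal D_p$, the $l$th coordinate of $\mathrm{Exp}_pv$ is nonnegative exactly when $g_{p,q_l}(v)\ge0$. These inequalities define a convex set. Hence $X^*(t)$ is a valid square-root composition whenever $Y(t)$ is one almost surely.

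### 4.2 | Choice of metric for frames and angles

Consider the Stiefel manifold of orthonormal $r$-frames in $\mathbb R^n$, with $2\le r<n$. With the canonical metric it is normal homogeneous, and thus mean preserving. With the metric inherited from $\mathbb R^{n\times r}$ it is still homogeneous. At the standard frame, however, the Gauss equation gives curvature $-1/2$ for the plane spanned by $e_ne_1^{\rm T}$ and $e_ne_2^{\rm T}$. By (1) and Corollary 1(d), this metric is not mean preserving.

For pairs of angles, a flat torus is mean preserving and no other metric on the torus is. Positive curvature is not sufficient either. An oblate ellipsoid of revolution with axis ratio below $1/\sqrt3$ has a nonconvex injectivity domain (Bonnard *et al.*, 2010), and so violates (M1).

## 5 | CONCLUDING REMARKS

Our results concern the population targets of imputation and do not account for estimation error. The counterexamples show that the mean can move, but not how far it moves in typical data. We also leave open whether a compact, nonhomogeneous, mean preserving manifold must have nonnegative cross-curvature.

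## REFERENCES

Afsari, B. (2011) Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proceedings of the American Mathematical Society*, 139, 655–673.

Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020) Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probability Theory and Related Fields*, 177, 323–368.

Bonnard, B., Caillau, J.-B. and Rifford, L. (2010) Convexity of injectivity domains on the ellipsoid of revolution: the oblate case. *Comptes Rendus Mathématique*, 348, 1315–1318.

Chang, X. and Hu, Q. (2026) Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Dai, X., Lin, Z. and Müller, H.-G. (2021) Modeling sparse longitudinal data on Riemannian manifolds. *Biometrics*, 77, 1328–1341.

Dai, X. and Müller, H.-G. (2018) Principal component analysis for functional data on Riemannian manifolds and spheres. *Annals of Statistics*, 46, 3334–3361.

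Dubey, P. and Müller, H.-G. (2019) Fréchet analysis of variance for random objects. *Biometrika*, 106, 803–821.

Huckemann, S.F. and Lytchak, A. (2026) Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

Kim, Y.-H. and McCann, R.J. (2012) Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). *Journal für die reine und angewandte Mathematik*, 664, 1–27.

Le, H. and Barden, D. (2014) On the measure of the cut locus of a Fréchet mean. *Bulletin of the London Mathematical Society*, 46, 698–708.

Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A.J. (2023) Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *Journal of the European Mathematical Society*, 25, 2229–2250.

Lebedeva, N., Petrunin, A. and Zolotov, V. (2019) Bipolar comparison. *Geometric and Functional Analysis*, 29, 258–282.

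Lin, Z. and Yao, F. (2019) Intrinsic Riemannian functional data analysis. *Annals of Statistics*, 47, 3533–3577.

Lytchak, A. and Huckemann, S.F. (2025) Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.

Ma, X.-N., Trudinger, N.S. and Wang, X.-J. (2005) Regularity of potential functions of the optimal transportation problem. *Archive for Rational Mechanics and Analysis*, 177, 151–183.

McCormack, A. and Hoff, P. (2022) The Stein effect for Fréchet means. *Annals of Statistics*, 50, 3647–3676.

Sakai, T. (1996) *Riemannian Geometry*. Providence: American Mathematical Society.

Shao, L., Lin, Z. and Yao, F. (2022) Intrinsic Riemannian functional data analysis for sparse longitudinal observations. *Annals of Statistics*, 50, 1696–1721.

Sturm, K.-T. (2003) Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 357–390.

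Terng, C.-L. and Thorbergsson, G. (1995) Submanifold geometry in symmetric spaces. *Journal of Differential Geometry*, 42, 665–718.

Wolf, J.A. (2011) *Spaces of Constant Curvature*, 6th edition. Providence: AMS Chelsea.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005) Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100, 577–590.

## SUPPORTING INFORMATION

### Appendix A | Auxiliary results

We write $F_\nu$ and $\Lambda(\nu)$ when $V$ has law $\nu$, and enlarge the probability space when independent randomization is needed. For $u\in\overline{\mathcal D}_p\setminus\{0\}$, let
$$k_u(v)=\{g_{p,\mathrm{Exp}_pu}(v)+2\langle u,v\rangle\}/|u|^2 .$$
This is the hugging function of Le Gouic *et al.* (2023). It is concave exactly when $g_{p,\mathrm{Exp}_pu}$ is. For a centered square integrable $V$ in $\overline{\mathcal D}_p$,
$$F_V(\mathrm{Exp}_pu)-F_V(p)=|u|^2Ek_u(V),\qquad \Lambda(V)=\inf_uEk_u(V).\tag{5}$$
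Let $\mathcal K_p$ consist of all the functions $k_u$ and $h_\xi$ on $\mathcal D_p$.

**Lemma 1.**

*(i) $k_u(0)=1$, and the family $\{k_u\}$ is uniformly bounded and equicontinuous on each compact $C\subset\mathcal D_p$.*

*(ii) For $v\in\overline{\mathcal D}_p$, we have $|k_u(v)-1|\le4|v|/|u|$ and $k_u(v)\le A(1+|v|)$, where $A$ depends only on $p$.*

*(iii) Let $p_n\to p$ and $f_n\in\mathcal K_{p_n}$, with the indices $u_n$ of any terms $f_n=k_{u_n}$ bounded. A subsequence converges to some $f\in\mathcal K_p$, meaning that $f_n(v_n)\to f(v)$ whenever $v_n\to v\in\mathcal D_p$. If $u_n\to0$ and $u_n/|u_n|\to\xi$, the limit is $h_\xi$. Under (M1), such limits preserve concavity.*

*(iv) If $V\in\overline{\mathcal D}_p$ and $\Lambda(V)\ge0$, then $EV=0$. If a centered $W$ equals some $w\notin\overline{\mathcal D}_p$ with positive probability and otherwise lies in $\mathcal D_p$, then $\Lambda(W)<0$.*

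*(v) The condition $\Lambda(W)<0$ is open in $L^2$.*

*Proof.* (i) The numerator of $k_u(v)$ is smooth in $(u,v)$ near $\{0\}\times C$. It vanishes at $u=0$, together with its $u$-gradient. Taylor's formula gives the claim for small $u$. For $u$ bounded away from zero, note that the numerator is $O(1+|u|^2)$ and has Lipschitz constant $O(1+|u|)$ on $C$.

(ii) The first bound follows from the triangle inequality. Choose $r>0$ so that $\mathcal D_p$ contains the closed ball of radius $2r$. The second bound follows from the first if $|u|\ge r$, and from (i) if $|v|\le2r$. Otherwise, let $z=\mathrm{Exp}_p(2rv/|v|)$. By (i) and concavity of the square root,
$$d_{\mathcal M}(\mathrm{Exp}_pu,z)\le2r-\langle u,v\rangle/|v|+A'|u|^2 .$$
Add $d_{\mathcal M}(z,\mathrm{Exp}_pv)=|v|-2r$ and square.

(iii) Pass to a subsequence of one type along which the indices converge, and also their directions if $u_n\to0$. Convergence follows from continuity, or from Taylor's formula when $u_n\to0$. Concavity passes to the limit because the union of the injectivity domains is open.

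(iv) By (ii), $0\le-2\langle u,EV\rangle+A(1+E|V|)|u|^2$ for all small $u$, so $EV=0$. For the second claim, replace $w$ by a minimizing vector with the same image. This leaves $F_W$ unchanged and makes the expectation nonzero.

(v) The function $d^2_{\mathcal M}(q,\mathrm{Exp}_p\,\cdot)$ is continuous with at most quadratic growth. Hence $W\mapsto F_W(q)-F_W(p)$ is continuous in $L^2$. ∎

**Lemma 2.** *Let $V\in\mathcal D_p$ be square integrable, $W=E(V\mid\mathcal G)$, and $\Lambda(V)\ge0>\Lambda(W)$. Then there are finitely valued $V'\in\mathcal D_p$ and $W'=E(V'\mid W')$ with $\Lambda(V')>0>\Lambda(W')$.*

*Proof.* We have $EV=0$ and $Ek_u(V)\ge0$ for all $u$. Let $C$ be a finite union of half-open dyadic cubes with closures in $\mathcal D_p$, subdivided into small cubes. Let $V_1$ be the conditional mean of $V$ on its small cube if $V\in C$, and zero otherwise. By Lemma 1(i) and (ii),
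$$Ek_u(V_1)\ge-A\,E\{(1+|V|)1(V\notin C)\}-\omega ,$$
where $\omega$ does not depend on $u$ and tends to zero with the mesh.

Fix $\eta\in(0,1)$ and put $b=EV_1=-E\{V1(V\notin C)\}$. Let $V'=-(1-\eta)b/\eta$ on an independent event of probability $\eta$, and $V'=V_1$ elsewhere. Then $V'$ is centered. Taking $C$ large and then the mesh small gives $V'\in\mathcal D_p$ and $\Lambda(V')\ge\eta/2$. These choices can be made so that $V'\to V$ in $L^2$ as $\eta\to0$.

Let $\mathcal G_j$ be finite $\sigma$-fields increasing to $\sigma(W)$. Then $W'=E(V'\mid\mathcal G_j)$ tends to $W$ in $L^2$ as $\eta\to0$ and $j\to\infty$. Apply Lemma 1(v). ∎

The main step shows that, under (M1) and (M2), a failure of $p$ to be a mean is always detected by a concave member of $\mathcal K_p$.

**Lemma 3.** *Let $\nu$ be a centered law with finite support in $\mathcal D_p$ and $\Lambda(\nu)<0$. Then $\mathcal M$ has a tied pair. If (M1) and (M2) hold, then $\int f\,d\nu<0$ for some concave $f\in\mathcal K_p$.*

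*Proof. Step 1: a path of fully supported laws.* Take an orthonormal basis $e_1,\dots,e_d$ and $r>0$ with all $\pm re_l\in\mathcal D_p$. Let $(w_j)$ be a dense sequence in $\mathcal D_p\setminus\{0\}$ containing these $2d$ vectors. Let $\pi_j$ be a centered two-point law on $\mathcal D_p$ with an atom at $w_j$. Put $\bar k=\sup_u|k_u|$, which is finite on $\mathcal D_p$, and choose $a_j>0$ with
$$\sum_ja_j\int(1+\bar k(v)+|v|^2)\,d\pi_j(v)\le\tfrac12 .$$
The law $\pi=(1-\sum a_j)\delta_0+\sum a_j\pi_j$ is centered and satisfies $\int f\,d\pi\ge1/2$ for all $f\in\mathcal K_p$.

Let $\nu_s=(1-s)\pi+s\nu$ and $F_s=F_{\nu_s}$. By (5), $\Lambda(\nu_s)$ is concave and Lipschitz in $s\in[0,1]$. It has a unique zero $s_*\in(0,1)$ and is negative for $s>s_*$. For the second assertion, it suffices to find a concave $f\in\mathcal K_p$ with $\int f\,d\nu_{s_*}\le0$.

If $F_{s_*}$ has a minimizer $\mathrm{Exp}_pu\ne p$, this point is tied with $p$, and $f=k_u$ will do. Assume from now on that $p$ is the only minimizer.

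*Step 2: tilting.* Define $x:\mathcal M\to T_p\mathcal M$ by its coordinates
$$x_l(q)=\frac{d^2_{\mathcal M}\{q,\mathrm{Exp}_p(-re_l)\}-d^2_{\mathcal M}\{q,\mathrm{Exp}_p(re_l)\}}{4r}.$$
Near $p$, this is a smooth chart with $x(p)=0$ whose differential at $p$ is the identity. Let $B=\int H_p\,d\nu_{s_*}$. By (5), Lemma 1(iii), and dominated convergence,
$$F_s(q)-F_s(p)=\langle Bx(q),x(q)\rangle+o(|x(q)|^2)\quad\text{as }(s,q)\to(s_*,p).\tag{6}$$

Take $s$ near $s_*$ and $c$ in a small fixed closed ball about zero. Then $F_s+\langle c,x\rangle$ is the Fréchet function of a fully supported distribution, obtained by moving the signed mass $c_l/(4r)$ from $re_l$ to $-re_l$. Its minimizers lie in a fixed compact set, so
$$\psi_s(c)=\min_q\{F_s(q)-F_s(p)+\langle c,x(q)\rangle\}$$
is jointly continuous. Since $F_s$ has zero gradient at $p$, we have $\psi_s(c)<0$ for $c\ne0$. Moreover, $\psi_{s_*}(0)=0$ and $\psi_s(0)<0$ for $s>s_*$.

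For $s>s_*$, let $c_s$ maximize $\psi_s$ over the ball, and let $Z_s$ be the set of minimizers of $F_s+\langle c_s,x\rangle$. As $s\downarrow s_*$, continuity shows that $c_s\to0$, and hence that $Z_s$ shrinks to $p$.

Once $c_s$ is interior to the ball, zero lies in the convex hull of the compact set $x(Z_s)$. Otherwise some vector $e$ would satisfy $\langle e,x\rangle>0$ on $Z_s$, and a small step from $c_s$ in direction $e$ would increase $\psi_s$.

*Step 3: extracting a tied pair.* Choose finitely many $q_j\in Z_s$ and probability weights $\theta_j$ with $\sum\theta_jx_j=0$, where $x_j=x(q_j)$. Then
$$\sum_j\theta_j\{F_s(q_j)-F_s(p)\}=\psi_s(c_s)<0 .$$
By (6), there are $\eta_s\to0$ such that $Q_s(y)=\langle By,y\rangle-\eta_s|y|^2$ satisfies
$$\sum_{i,j}\theta_i\theta_jQ_s(x_i-x_j)=2\sum_j\theta_jQ_s(x_j)<0 .$$
Thus $Z_s$ contains distinct points $q_s,q_s'$ with $Q_s\{x(q_s')-x(q_s)\}<0$. These points are tied.

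Along a sequence $s\downarrow s_*$, the directions of $u_s=\mathrm{Log}_{q_s}q_s'$ converge to a unit vector $\xi$, and so do those of $x(q_s')-x(q_s)$. Therefore $\int h_\xi\,d\nu_{s_*}=\langle B\xi,\xi\rangle\le0$. Under (M1) and (M2), each $k_{u_s}\in\mathcal K_{q_s}$ is concave. By Lemma 1(iii), so is $f=h_\xi$. ∎

### Appendix B | Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Lemma 2, implication (3) holds for all square integrable $V\in\mathcal D_p$ as soon as it holds for finitely valued ones. This proves the last assertion.

Assume (M1) and (M2). Let $V\in\mathcal D_p$ be finitely valued with $\Lambda(V)\ge0$, and let $W=E(V\mid W)$ be finitely valued. Then $W$ is centered and lies in $\mathcal D_p$. By (5) and Lemma 1(iii), $Ef(V)\ge0$ for all $f\in\mathcal K_p$. If $\Lambda(W)<0$, Lemma 3 and Jensen's inequality give $0>Ef(W)\ge Ef(V)\ge0$, a contradiction. By Lemma 2, $\mathcal M$ is mean preserving.

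Conversely, let $\mathcal M$ be mean preserving. If (M1) fails, there are $v_0,v_1\in\mathcal D_p$ with $w=(1-\theta)v_0+\theta v_1\notin\mathcal D_p$ for some $\theta\in(0,1)$. After a slight dilation, we may assume that $w\notin\overline{\mathcal D}_p$. Let $V$ equal $v_0$, $v_1$, and $-\eta w/(1-\eta)$ with probabilities $\eta(1-\theta)$, $\eta\theta$, and $1-\eta$. For small $\eta$, (5) and Lemma 1(i) give $\Lambda(V)>0$. Merging the first two outcomes gives a conditional expectation $W$ with $\Lambda(W)<0$, by Lemma 1(iv). Hence (M1) holds.

Now let $p$ and $q$ be tied. By (G0), the tying distribution is that of $\mathrm{Exp}_pV$, where $V$ lies in $\mathcal D_p$, charges every nonempty open subset of it, and satisfies $Eg_{p,q}(V)=0$. If the continuous function $g=g_{p,q}$ is not concave, there are $v_0,v_1\in\mathcal D_p$ with
$$g\{(v_0+v_1)/2\}<\{g(v_0)+g(v_1)\}/2 .$$
Choose disjoint events of equal positive probability on which $V$ is close to $v_0$ and $v_1$, respectively. Let $W$ equal the conditional mean of $V$ on their union, and equal $V$ elsewhere. Then $W\in\mathcal D_p$ is a conditional expectation of $V$. For sufficiently small neighborhoods, $F_W(q)-F_W(p)=Eg(W)<0$, contradicting (3). Hence (M2) holds. ∎

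*Proof of Theorem 2.* Let $\gamma(t)=\mathrm{Exp}_p(tv)$. Fix $a\in(0,1)$ and put $z=\gamma(a)$ and $w=\gamma'(a)$. Since $z$ is interior to a minimizing geodesic, $-aw$ and $(1-a)w$ lie in $\mathcal D_z$. For $b\ge1$ close to one,
$$\nu_b=(1-a/b)\,\delta_{-aw}+(a/b)\,\delta_{(b-a)w}\tag{7}$$
is therefore a centered law on $\mathcal D_z$.

With $\theta=a/b$, its Fréchet function is $(1-\theta)d^2_{\mathcal M}(\cdot,p)+\theta d^2_{\mathcal M}\{\cdot,\gamma(b)\}$. By the triangle inequality, the minimum is $\theta(1-\theta)d^2_{\mathcal M}\{p,\gamma(b)\}$. It is attained exactly at fraction $\theta$ along the minimizing geodesics from $p$ to $\gamma(b)$. The value at $z$ is $\theta(1-\theta)b^2|v|^2$. Thus $z$ is a mean for $b=1$, while $\Lambda(\nu_b)<0$ for $b>1$.

By Theorem 1 and Lemma 3, for $b>1$ some concave member of $\mathcal K_z$ has negative $\nu_b$-integral. Any indices $u$ that occur are bounded, by Lemma 1(ii). Letting $b\downarrow1$ gives a concave $f_a\in\mathcal K_z$ with $\int f_a\,d\nu_1\le0$.

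If $f_a=k_{u_a}$, then $\mathrm{Exp}_zu_a$ is a second minimizer of $F_{\nu_1}$. It equals $\mathrm{Exp}_p(av_a)$ for a minimizing $v_a\ne v$ with $\mathrm{Exp}_pv_a=\gamma(1)$. In particular, $|u_a|\le2a|v|$. Whichever type $f_a$ has, Lemma 1(iii) now gives a concave limit $h_\xi\in\mathcal K_p$ along a sequence $a\to0$. The curvature assertion follows from (1).

Finally, suppose that the differential of $\mathrm{Exp}_p$ at $v$ is nonsingular. The index form $I$ of $\gamma|_{[0,1]}$ is then positive definite on fields vanishing at both ends. For a unit vector $\zeta\in T_z\mathcal M$, the second variation formula gives $\int h_\zeta\,d\nu_1=a(1-a)I(J,J)>0$, where $J$ is the broken Jacobi field with $J(0)=J(1)=0$ and $J(a)=\zeta$. Hence $f_a=k_{u_a}$ for every $a$.

As $\mathrm{Exp}_p$ is injective near $v$, a subsequence of $v_a$ converges to some $v'\ne v$ with $|v'|=|v|$. Then $u_a/a\to v'-v$, so $\xi$ is proportional to $v'-v$, and $\langle v'-v,v\rangle=-|v'-v|^2/2\ne0$. ∎

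### Appendix C | Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We first verify that on $\mathcal M_+$ each $g_{p,q}$ is concave on the whole tangent space. This is a direct form of the argument of Lebedeva *et al.* (2019), which builds on Terng and Thorbergsson (1995).

On the group, take $p$ to be the identity. The map $\gamma(t)\mapsto\exp\{(1-t)v\}\gamma(t)$ is a bijection from smooth paths on $[0,1]$ joining $p$ to $q$ onto those joining $\exp v$ to $q$. By bi-invariance, the new path has speed $|\omega(t)-v|$, where $\omega=\gamma'\gamma^{-1}$. Hence
$$g_{p,q}(v)=\inf_\gamma\int_0^1\{|\omega(t)|^2-2\langle\omega(t),v\rangle\}\,dt$$
is an infimum of affine functions. On the base, $g_{p,q}(v)=\inf_{\tilde q}g_{\tilde p,\tilde q}(\tilde v)$, where $\tilde v$ is the horizontal lift at a fixed $\tilde p$ and $\tilde q$ ranges over the fiber above $q$. This is again concave. The set $\overline{\mathcal D}_p=\{g_{p,p}\ge0\}$ is then convex.

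On $\mathcal M_-$ there are no cut points, and $\mathrm{Exp}_p$ does not decrease distances. Thus $g_{p,\mathrm{Exp}_pu}(v)\ge|u|^2-2\langle u,v\rangle$ there. In particular, (M1) holds on $\mathcal M$.

Let $V$ lie in a compact convex set $C$ with $0\in C\subset\mathcal D_p$, and let $\Lambda(V)\ge0$. Suppose that for some $\varrho\in[0,1]$,
$$E\phi(W)\ge E\phi(\varrho V)\quad\text{for all concave }\phi:T_p\mathcal M\to\mathbb R.\tag{8}$$
Linear $\phi$ give $EW=0$, and $\phi=-\mathrm{dist}(\cdot,C)$ gives $W\in C$. Apply (8) and concavity on the first factor, and the affine lower bound on the second. For $q=\mathrm{Exp}_p(u_+,u_-)$ with $(u_+,u_-)$ minimizing, this yields
$$F_W(q)-F_W(p)\ge\varrho\{F_V(q_+,p_-)-F_V(p)\}+(1-\varrho)|u_+|^2+|u_-|^2.\tag{9}$$
Conditional expectations satisfy (8) with $\varrho=1$, which proves everything except (4).

For (4), condition on $T$ and put $\varrho^2=m\bar\lambda/(m\bar\lambda+\sigma^2)$. The vector $\mathbf L=(L(T_1),\dots,L(T_m))$ has covariance of norm at most $m\bar\lambda$. Therefore $\mathrm{sd}(b^{\rm T}\mathbf L)\le\varrho\,\mathrm{sd}(b^{\rm T}\mathbf U)$ for all $b$. Writing $a^{\rm T}\tilde L(t)=b^{\rm T}\mathbf U$, we obtain
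$$\mathrm{var}(b^{\rm T}\mathbf U)=\mathrm{cov}\{a^{\rm T}L(t),b^{\rm T}\mathbf L\}\le\varrho\,\mathrm{sd}\{a^{\rm T}L(t)\}\,\mathrm{sd}(b^{\rm T}\mathbf U).$$
Thus $\mathrm{cov}\{\tilde L(t)\}\preceq\varrho^2\mathrm{cov}\{L(t)\}$.

By ellipticity, we may write $L(t)=A_1Z$ and $\tilde L(t)=A_2Z$, where $Z$ is spherically symmetric with identity covariance. Since $A_2A_2^{\rm T}\preceq\varrho^2A_1A_1^{\rm T}$, we have $A_2=\varrho A_1Q$ for a square matrix $Q$ of operator norm at most one. Such a matrix is a convex combination of orthogonal matrices. Concavity and spherical symmetry give (8) for $V=L(t)$ and $W=\tilde L(t)$, conditionally on $T$. Integrate over $T$ and apply (9). ∎

*Proof of Theorem 4.* We start from finitely valued centered vectors satisfying
$$V\in\mathcal D_p,\qquad\Lambda(V)>0>\Lambda(W),\qquad E\{(V-W)W^{\rm T}\}=0.\tag{10}$$
In case (a), Lemma 2 provides such vectors, with $E(V\mid W)=W$.

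In case (b), take $w\notin\overline{\mathcal D}_p$ and a uniform random sign $S$. On an independent event of probability $\eta^2$, let $(V,W)=(0,w)$. Elsewhere let
$$V=\eta'Sw,\qquad W=\{\eta S-\eta^2/(1-\eta^2)\}w .$$
The last condition in (10) determines $\eta'=2\eta+O(\eta^3)$. The others hold for small $\eta$, by Lemma 1(i) and (iv).

Choose $a>0$ so small that $aW\in\mathcal D_p$ and $\Lambda(aW)>0$. The segments joining zero to the values of $aW$ and $V$ form a compact set $C\subset\mathcal D_p$. Take smooth $\alpha,\beta:\mathbb R\to[0,1]$ with $\alpha\beta=0$, $\alpha=1$ on $(-\infty,0]$, and $\beta=1$ on $[1,\infty)$. Let $J$ be independent of $(V,W)$ and uniform on $\{0,\dots,N-1\}$. For small $\delta>0$, define
$$L(t)=\alpha\{\theta(t)\}\,aW+\beta\{\theta(t)\}\,V,\qquad\theta(t)=N(t-1+2\delta)/\delta-J .$$
Then $L(t)=aW$ for $t\le1-2\delta$, and $L(t)=V$ for $t\ge1-\delta$.

For each $t$, at most one value of $J$ gives $0<\theta(t)<1$. The law of $L(t)$ is thus a mixture of the laws of $aW$ and $V$ and, with weight at most $1/N$, a centered law on $C$. By (5) and Lemma 1(i), a large fixed $N$ gives $\Lambda\{L(t)\}\ge c>0$ for all $t$ and $\delta$. Let the errors be uniform on the ball of radius $\tau$. For small $\tau$, equicontinuity gives $\Lambda\{U(t)\}\ge c/2$, so the model is regular.

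Let $t\ge1-\delta$. With probability at least $1-2m\delta$, all visits precede $1-2\delta$, and then $U_j=aW+\epsilon_j$. On this event, (10) shows that $\tilde L(t)$ is also the best linear predictor of $W$. Comparison with $U_1/a$ bounds its mean squared distance from $W$ by $\tau^2/a^2$. On the same event, $U_1$ determines $W$ when $\tau$ is small, so in case (a) we have $L^*(t)=E(V\mid W)=W$.

For all other visit times, both predictors have conditional second moment at most $E|V|^2$. Hence $\tilde L(t)$, and in case (a) also $L^*(t)$, converge to $W$ in $L^2$ as $\delta,\tau\to0$. Neither depends on $t\in[1-\delta,1]$, and Lemma 1(v) completes the proof. ∎

### Appendix D | Proofs of the corollaries

*Proof of Corollary 1.* (a) Every point has a cut point, since otherwise its exponential map would be a diffeomorphism. Theorem 2 then gives a direction of nonnegative Ricci curvature at every point.

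(b) Flat manifolds satisfy (M3). Conversely, let $\mathcal M$ be compact, mean preserving, and nonpositively curved. Every $\xi$ given by Theorem 2 lies in the kernel of the negative semidefinite Ricci form at $p$. If this kernel were a proper subspace, compactness would give $v\in\partial\mathcal D_p$ orthogonal to it. As there are no conjugate points, this contradicts the last assertion of Theorem 2. So the Ricci curvature vanishes, and with it the sectional curvature. On a compact surface, Theorem 2 gives nonnegative curvature everywhere, and the Gauss–Bonnet theorem applies.

(c) The universal cover is a product of a Euclidean space and symmetric spaces of compact and noncompact type. The curvature is nonnegative exactly when the last factor is absent, and then (M3) holds. Otherwise, suppose that $\mathcal M$ is mean preserving, and take $v\in\partial\mathcal D_p$ tangent to that factor. Its geodesic has no conjugate points, so Theorem 2 gives $\xi$ with a nonzero component in the factor. The factor has negative definite Ricci curvature, so $\langle R(\xi,w)w,\xi\rangle<0$ for some $w$ tangent to it, a contradiction.

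(d) The uniform distribution has a constant Fréchet function, so all pairs are tied. Apply Theorem 1 and the equivalence stated after (1). ∎

*Proof of Corollary 2.* Assume (i). There are no tied pairs, so by Lemma 3 every centered law with finite support in an injectivity domain has $\Lambda\ge0$. The laws (7) then rule out cut points. Any centered square integrable $V$ is an $L^2$ limit of centered finitely valued vectors, so $\Lambda(V)\ge0$ by Lemma 1(v). Uniqueness follows from (i).

Conversely, let $p$ be a Fréchet mean of a given distribution, and represent that distribution as $\mathrm{Exp}_pV$ with $V$ minimizing. By Lemma 1(iv), $V$ is centered, and (ii) shows that $p$ is the only mean. ∎
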